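# Robust Oscillation Analysis under Dynamic Uncertainty: An Exact Radius and Generic Instability of Periodic Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether stable periodic oscillations survive the dynamic perturbations under which an equilibrium is robustly unstable. We consider a smooth system in feedback with a stable SISO LTI perturbation $\delta(s)$. To an exponentially stable limit cycle we associate a number $\kappa$, computed from its output and its phase response, and we assume $\kappa>0$. A nearby periodic orbit survives every perturbation of small $H_\infty$ norm. However, arbitrarily small perturbations of order four make all nearby periodic orbits unstable. In the limit of small gain, the infimum of $\|d\delta/ds\|_{H_\infty}$ over perturbations that leave no stable orbit nearby is exactly $1/\kappa$. We then consider Lur'e systems in which the perturbation and the nonlinearity share the input, and whose linear part has no poles or zeros on the imaginary axis. For a generic $\delta$ in the $H_\infty$ closure of the stable rational functions, every periodic orbit, of any period, is linearly unstable. The results apply to the FitzHugh–Nagumo model.

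## I. Introduction

Models of biological rhythms omit much of the underlying dynamics, so one would like to know how much unmodeled dynamics a rhythm can tolerate. Hara, Iwasaki and Hori [1] approached this question through the equilibrium. Their robust instability radius (RIR) is the smallest $H_\infty$ norm of a stable perturbation that stabilizes it. For the FitzHugh–Nagumo (FHN) neuron they obtained the value $0.118$, and a simulation just below this value showed a stable limit cycle. Exact radii are now known for wider classes of systems and for networks [2], [3].

As noted in [1], an unstable equilibrium does not guarantee a periodic oscillation. It is then natural to ask how much of the ball certified by the RIR consists of perturbations that admit a stable periodic orbit. The perturbation adds arbitrarily many states, so the Poincaré–Bendixson theorem gives no answer.

Earlier work on the orbit itself mainly provides sufficient conditions. Existence can be certified by harmonic balance and degree theory [4]. Jönsson and Megretski [5], the closest work, use the implicit function theorem to bound perturbations under which a stable limit cycle of a Lur'e system persists. Dominance theory [6] gives a small-gain test in which the gain is measured on a line in the left half plane.

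The converse direction has a particular difficulty. A small perturbation with long memory can split one orbit into many, and destabilizing one of them says nothing about the others. With a long delay, for example, many stable orbits may coexist [7]. A negative result must therefore control all the orbits that the perturbation creates.

In this paper we construct perturbations that do so, and obtain two results. Theorem 1 treats a stable limit cycle whose coupling constant $\kappa$ is positive. It shows that no $H_\infty$ ball preserves a stable orbit nearby, and that in the small-gain limit the sharp condition is $\kappa\|\delta'\|_{H_\infty}<1$. Theorem 2 is global. For a class of Lur'e systems containing the FHN model, a generic perturbation in the closure of $\mathbf{RH}_\infty$ makes every periodic orbit linearly unstable. For the FHN model, under the small-gain condition used in [1], it follows that the rational perturbations admitting a stable orbit of period at most $T$ are nowhere dense in the certified ball, for each $T$.

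**Notation:** ORHP and CRHP are the open and closed right half planes. For transfer functions, $\|\cdot\|$ is the $H_\infty$ norm. The closure of $\mathbf{RH}_\infty$ in this norm is $\mathcal A$. It consists of the functions that are analytic in the ORHP, continuous on the CRHP including $\infty$, and real on the real axis. The space $\mathcal A^1:=\{\delta\in\mathcal A:\delta'\in\mathcal A\}$ has norm $\|\delta\|+\|\delta'\|$. It is a separable Banach space, dense in $\mathcal A$.

$L^2$ and $H^1$ are the usual spaces of $2\pi$-periodic functions. The Fourier coefficients of $V$ are $\hat V_k$, and $\langle Z,V\rangle:=\sum_k\hat Z_k^*\hat V_k$. A sequence $d=(d_k)_{k\in\mathbb Z}$ acts on $V$ by multiplying $\hat V_k$ by $d_k$. Its norm as a map $H^1\to L^2$ is at most
$$\|d\|_{\mathcal D}:=\sup_k|d_k|/\max(1,|k|).$$
$\mathcal D$ is the real Banach space of sequences with $\|d\|_{\mathcal D}<\infty$ and $d_{-k}=\bar d_k$. We write $\delta[s,\omega]$ for the sequence $(\delta(s+jk\omega))_k$.

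## II. Robust Oscillation Radius (ROR)

Consider the feedback system
$$\dot x=f(x)+Bu,\qquad y=Cx,\qquad u=\delta(s)y, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$ is smooth, $u$ and $y$ are scalar, and $\delta\in\mathcal A$. A nonconstant periodic solution has the form $x(t)=X(\omega t)$, where $X\in H^1$, $\omega>0$ and
$$F_\delta(X,\omega):=\omega X'-f(X)-B\,\delta[0,\omega]\,CX=0. \tag{2}$$
We call $(X,\omega)$ a *cycle*. The period $2\pi/\omega$ need not be minimal. By (2), $X$ is smooth, and its shifts $X(\cdot+\vartheta)$ are cycles too.

The variational equation has the solution $e^{st}V(\omega t)$, with $s$ in the CRHP, when $V$ lies in the kernel of
$$\mathcal L(s)V:=sV+\omega V'-Df(X)V-B\,\delta[s,\omega]\,CV. \tag{3}$$
The operator $\mathcal L(s):H^1\to L^2$ is Fredholm of index zero and analytic in the ORHP, and $\mathcal L(0)X'=0$. Taking the real part of $\langle V,\mathcal L(s)V\rangle$ shows that it is invertible when $\Re(s)>\sup|Df(X)|+|B||C|\|\delta\|$.

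For $\delta\in\mathcal A^1$, dominated convergence shows that $F_\delta(X,\omega)$ is $C^1$ in $(X,\omega,\delta)$, with
$$W:=\partial_\omega F_\delta=X'-B\,\delta'[0,\omega]\,CX'.$$
We call a cycle

- *unstable* if $\mathcal L(s)$ is singular for some $s$ in the ORHP;
- *nondegenerate* if $\delta\in\mathcal A^1$ and the kernel of $(V,\nu)\mapsto\mathcal L(0)V+\nu W$ is spanned by $(X',0)$;
- *stable* if it is nondegenerate and $\mathcal L(s)$ is invertible for all $s\in\mathrm{CRHP}\setminus j\omega\mathbb Z$.

For rational $\delta$, these are the usual Floquet notions for the ordinary differential equation (1). They mean, respectively, that a multiplier lies outside the unit circle, that the multiplier $1$ is simple, and that the orbit is exponentially orbitally stable.

For a nondegenerate cycle there is a unique real $Z\in L^2$ that is orthogonal to the range of $\mathcal L(0)$ and satisfies $\langle Z,W\rangle=1$. Put $Q:=B^{\mathsf T}Z$, $Y:=CX$, and
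$$a_k:=\overline{\hat Q_k}\,\hat Y_k,\qquad \kappa:=\sum_{k\in\mathbb Z}|k\,a_k|. \tag{4}$$
The sum is finite by the Cauchy–Schwarz inequality, and $a_{-k}=\bar a_k$. When $\delta=0$, $Q$ is the infinitesimal phase response curve [8].

Suppose the nominal system ($\delta=0$) has a stable cycle, and let $\mathcal N\subset H^1\times\mathbb R$ be a sufficiently small closed ball around it. We define the robust oscillation radius by
$$r_*:=\lim_{\epsilon\downarrow0}\ \inf\{\|\delta'\|:\ \delta\in\mathbf{RH}_\infty,\ \|\delta\|\le\epsilon,\ \text{no cycle in }\mathcal N\text{ is stable}\}. \tag{5}$$
If $r_*$ is finite, then the corresponding radius measured by $\|\delta\|$ alone is zero.

## III. Preliminaries

### A. Reduction to Scalar Equations

The first result is a Lyapunov–Schmidt reduction. Its error terms involve no derivative of the added perturbation, which allows that perturbation to have arbitrarily long memory.

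**Proposition 1.** *Let $(X_o,\omega_o)$ be a nondegenerate cycle for $\delta_o\in\mathcal A^1$, with coefficients $a_k$. For each sufficiently small closed ball $\mathcal N$ around it, there is $\epsilon_o>0$ such that the following hold for $\delta=\delta_o+\eta$ with $\eta\in\mathcal A$ and $\|\eta\|\le\epsilon_o$.*

*(i) Up to shifts, the cycles in $\mathcal N$ correspond one to one with the solutions $\omega$ of*
$$\omega=\Omega(\eta[0,\omega]). \tag{6}$$
*Here $\Omega$ is a fixed $C^1$ function near $0\in\mathcal D$, with $\Omega(0)=\omega_o$ and $D\Omega(0)d=\sum_ka_kd_k$. After a shift, each of these cycles is within $O(\|\eta\|)$ of $(X_o,\omega_o)$.*

*(ii) For each such cycle and each $s\in\mathrm{CRHP}$ with $|s|\le\epsilon_o$, $\mathcal L(s)$ is singular if and only if $\chi(s)=0$. The function $\chi$ is analytic for $\Re(s)>0$ and satisfies*
$$\chi(s)=s-\sum_kjk\,a_k\Delta_k(s)+o(1)\Big(|s|+\sup_k|\Delta_k(s)|\Big), \tag{7}$$
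*where $\Delta(s):=\eta[s,\omega]-\eta[0,\omega]$ and $o(1)\to0$ uniformly as $|s|+\|\eta\|\to0$. If $\eta\in\mathcal A^1$ and $\chi'(0)\ne0$, the cycle is nondegenerate.*

*(iii) If $a_m\neq0$ for a given $m$, then $\epsilon_o$ can be chosen so that every nondegenerate cycle in $\mathcal N$ also has a nonzero $m$-th coefficient.*

*Proof:* Write $\mathcal L_o$, $W_o$, $Z_o$ for $\mathcal L(0)$, $W$, $Z$ at the given cycle, and let $\Lambda V:=\langle X_o',V\rangle/\langle X_o',X_o'\rangle$. Every $X$ near $X_o$ has a small shift with $\Lambda X=0$. By nondegeneracy, the operator
$$\begin{bmatrix}\mathcal L_o&W_o\\ \Lambda&0\end{bmatrix} \tag{8}$$
is invertible. The implicit function theorem therefore solves
$$F_{\delta_o}(X,\omega)=B\,d\,CX,\qquad \Lambda X=0$$
uniquely near $(X_o,\omega_o)$, by $C^1$ functions $X=\Xi(d)$ and $\omega=\Omega(d)$ of $d\in\mathcal D$. Differentiating at $d=0$ and pairing with $Z_o$ gives $D\Omega(0)$. Equation (2) is the case $d=\eta[0,\omega]$, and $\|\eta[0,\omega]\|_{\mathcal D}\le\|\eta\|$. This proves (i).

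Now take the cycle with $\Lambda X=0$. As $|s|+\|\eta\|\to0$, we have $\mathcal L(s)\to\mathcal L_o$ in norm. Hence (8) stays invertible when $\mathcal L_o$ is replaced by $\mathcal L(s)$. The last row $(\zeta_s,\lambda_s)$ of the inverse satisfies
$$\zeta_s\mathcal L(s)=-\lambda_s\Lambda,\qquad \zeta_sW_o=1,\qquad \zeta_s\to\langle Z_o,\cdot\rangle\ \text{ in norm}.$$
If $\lambda_s=0$, then $\mathcal L(s)$ is not onto. If $\lambda_s\ne0$, then $\mathcal L(s)V=0$ forces $\Lambda V=0$ and hence $V=0$. Since $\Lambda X'\neq0$, we may take $\chi(s):=\zeta_s\mathcal L(s)X'$.

Using $\mathcal L(0)X'=0$ and dominated convergence, we obtain in $L^2$
$$\mathcal L(s)X'=(\mathcal L(s)-\mathcal L(0))X'=s\,(W_o+o(1))-B\,\Delta(s)\,CX'.$$
Applying $\zeta_s$ gives (7). The kernel of $\mathcal L(0)$ is one-dimensional, and $\zeta_0$ annihilates its range. If $\eta\in\mathcal A^1$, then $\chi'(0)=\zeta_0W$, which completes (ii).

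Finally, for a nondegenerate cycle $\langle Z,\cdot\rangle$ is a nonzero multiple of $\zeta_0$. Since $\zeta_0$ is close to $\langle Z_o,\cdot\rangle$ and $X$ is close to $X_o$, (iii) follows. $\square$

### B. Persistence of Instability

In contrast with stability, instability of a cycle will be seen to persist under $H_\infty$ perturbations.

**Proposition 2.** *Let $\delta_p\to\delta$ in $\mathcal A$. Let $(X_p,\omega_p)$ be cycles for $\delta_p$, bounded in $H^1\times\mathbb R$, with $\inf\omega_p>0$. Then a subsequence converges in $H^1\times\mathbb R$ to a zero $(X,\omega)$ of $F_\delta$. If this limit is an unstable cycle, the cycles of the subsequence are unstable for large $p$.*

*Proof:* Along a subsequence, $\omega_p\to\omega$ and $X_p\to X$ uniformly. Also $\delta_p[0,\omega_p]\to\delta[0,\omega]$ in $\mathcal D$. Then (2) shows that $X_p'$ converges in $L^2$, which gives the first claim.

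The corresponding operators $\mathcal L_p(s)$ converge in norm to $\mathcal L(s)$, uniformly on compact subsets of the ORHP. By the analytic Fredholm theorem, a singular point $s_o$ of $\mathcal L$ in the ORHP is isolated. Take a small closed disk around $s_o$. If infinitely many $\mathcal L_p$ were invertible on the whole disk, the maximum principle would bound $\mathcal L_p(s_o)^{-1}$ uniformly. Then $\mathcal L(s_o)$ would be invertible, a contradiction. $\square$

## IV. Exact ROR Analysis

### A. Idea: Narrow-Band Destabilization

We use a perturbation of height $\varepsilon$ and bandwidth $\varepsilon$, located at harmonics of the cycle. Its norm vanishes with $\varepsilon$, but both (6) and (7) have nontrivial limits on the scale $\varepsilon$.

**Lemma 1.** *In the setting of Proposition 1, let $\eta_\varepsilon\in\mathcal A$ satisfy $\|\eta_\varepsilon\|=O(\varepsilon)$ and*
$$\varepsilon^{-1}\eta_\varepsilon(jk\omega_o+\varepsilon z)\to\ell_k(z)\qquad(\varepsilon\downarrow0) \tag{9}$$
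*for each $k$, locally uniformly on the CRHP. Define*
$$h(\nu):=\nu-\sum_ka_k\ell_k(jk\nu),\qquad \chi_\nu(z):=z-\sum_kjk\,a_k\big(\ell_k(z+jk\nu)-\ell_k(jk\nu)\big).$$
*Suppose $\chi_\nu$ has a zero in the ORHP for every real root $\nu$ of $h$. Then, for all small $\varepsilon$, every cycle in $\mathcal N$ for $\delta_o+\eta_\varepsilon$ is unstable.*

*Proof:* Otherwise there are cycles that are not unstable along a sequence $\varepsilon\to0$. Their frequencies are $\omega_o+\varepsilon\nu_\varepsilon$ with $\nu_\varepsilon$ bounded, so we may assume $\nu_\varepsilon\to\nu$. Dividing the difference of (6) and $\omega_o=\Omega(0)$ by $\varepsilon$ and using dominated convergence gives $h(\nu)=0$.

In the same way, (7) gives $\chi(\varepsilon z)/\varepsilon\to\chi_\nu(z)$ locally uniformly. The limit is not identically zero, because $\chi_\nu(z)-z$ is bounded. By Hurwitz's theorem, $\chi$ has a zero in the ORHP for small $\varepsilon$, a contradiction. $\square$

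Let $\ell_1,\dots,\ell_N$ be strictly proper stable rational functions with complex coefficients. Put $\ell_{-k}(z):=\overline{\ell_k(\bar z)}$, and $\ell_k:=0$ for all other $k$. Then
$$\eta_\varepsilon(s):=\varepsilon\sum_k\ell_k\Big(\frac{s-jk\omega_o}{\varepsilon}\Big) \tag{10}$$
belongs to $\mathbf{RH}_\infty$, has norm $O(\varepsilon)$, and satisfies (9). A single pair $\ell_{\pm m}$ turns out to be enough.

**Lemma 2.** *Let $m\ge1$ and $a_m\ne0$, and take*
$$\ell_m(z)=\frac{j}{2a_m}P(z/m),\qquad P(z):=\frac{160}{z^2+z+4}, \tag{11}$$
*with $\ell_k=0$ for $k\neq\pm m$. Then $\chi_\nu$ has a zero in the ORHP for every real root $\nu$ of $h$.*

*Proof:* Substitution gives $h=h^P$ and $\chi_\nu(z)=m\chi^P_\nu(z/m)$, where
$$h^P(\nu):=\nu+\Im P(j\nu)=\frac{\nu(\nu^2-16)(\nu^2+9)}{(4-\nu^2)^2+\nu^2},$$
$$\chi^P_\nu(z):=z+\tfrac12\big(P(z+j\nu)+P(z-j\nu)\big)-\Re P(j\nu).$$
The real roots of $h^P$ are $0$ and $\pm4$. At these roots,
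$$\chi^P_0(z)=\frac{z(z^2-39z-36)}{z^2+z+4},\qquad \chi^P_{\pm4}(z)=\frac{z(z^4+14z^3+65z^2+692z+800)}{z^4+2z^3+41z^2+40z+160}.$$
Both denominators are Hurwitz. The first numerator has a positive root. For the quartic in the second numerator, the first column of the Routh array is
$$1,\quad14,\quad109/7,\quad-2972/109,\quad800,$$
so it has two roots in the ORHP. $\square$

Thus the limiting equation has three solutions. The middle one is unstable through a real exponent, and the outer two through a complex pair.

### B. Exact Value of the ROR

**Theorem 1.** *Suppose the nominal system has a stable cycle with $\kappa>0$, and let $\mathcal N$ be a sufficiently small closed ball around it.*

*(i) Every $\delta\in\mathcal A$ of sufficiently small norm admits a cycle in $\mathcal N$.*

*(ii) For each $r<1/\kappa$ there is $\epsilon>0$ with the following property. If $\delta\in\mathbf{RH}_\infty$, $\|\delta\|\le\epsilon$ and $\|\delta'\|\le r$, then the cycle in $\mathcal N$ is unique up to shifts and is stable.*

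*(iii) For each $r>1/\kappa$ and $\epsilon>0$ there is $\delta\in\mathbf{RH}_\infty$ with $\|\delta\|<\epsilon$ and $\|\delta'\|<r$ for which every cycle in $\mathcal N$ is unstable. If the bound on $\|\delta'\|$ is dropped, $\delta$ can be taken of order four.*

*In particular, $r_*=1/\kappa$.*

The proof is given in Appendix A.

As an example, take the oscillator $\dot\xi=(1+j\omega_1)\xi-(1+jb)|\xi|^2\xi+u$ with $\xi\in\mathbb C$, $y=\Re(\xi)$ and $\omega_1>b$. Its asymptotic phase is $\arg\xi-b\ln|\xi|$, so $Q=-\sin\theta-b\cos\theta$ and $Y=\cos\theta$. Hence $r_*=2/\sqrt{1+b^2}$.

For delayed feedback, $|\delta'(j\omega)|$ is the product of gain and delay. Condition (ii) therefore has the form of the classical single-mode criterion for lasers with weak optical feedback [9]. Part (iii) shows that, for general LTI perturbations, this threshold also decides whether any stable cycle must remain nearby.

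### C. Class of Systems with Generic Instability

We next drop the assumptions that $\delta$ is small and that a nominal cycle is given. Consider the Lur'e system
$$f(x)=Ax+B\phi(Kx), \tag{12}$$
where $\phi:\mathbb R\to\mathbb R$ is smooth. We assume:

**(L)** $A$ has no eigenvalue on the imaginary axis, and neither $G_K(s):=K(sI-A)^{-1}B$ nor $G_C(s):=C(sI-A)^{-1}B$ has a finite zero on it.

**Theorem 2.** *Under (L), the set of $\delta\in\mathcal A$ for which every cycle of (1), (12) is unstable is a countable intersection of open dense subsets of $\mathcal A$. In particular, it is dense.*

The proof is in Appendix B. It combines Lemmas 1 and 2 with the following statement of Kupka–Smale type (cf. [10]). The usual transversality argument does not apply directly, because an LTI perturbation has no effect on harmonics that are absent from a cycle.

**Lemma 3.** *Under (L):*

*(i) every nondegenerate cycle has $a_m\ne0$ for some $m\ge1$;*

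*(ii) for a dense set of $\delta\in\mathcal A^1$, all cycles are nondegenerate.*

Lemma 3 is proved in Appendix C. Theorem 2 is not vacuous: if the nominal system has a stable cycle, Theorem 1(i) provides cycles for all small $\delta$.

## V. Applications to Neuronal Dynamics

The uncertain FHN model of [1] is
$$c\dot v=\psi(v)-(1+\delta(s))w,\qquad \tau\dot w=v+\alpha-\beta w, \tag{13}$$
where $\psi(v)=v-v^3/3+i$ and $c,\tau,\alpha,\beta>0$. With $x=(v+\alpha,w)$ and $y=w$, it has the form (12), where
$$A=\begin{bmatrix}0&-1/c\\1/\tau&-\beta/\tau\end{bmatrix},\quad B=\begin{bmatrix}-1/c\\0\end{bmatrix},\quad K=\begin{bmatrix}1&0\end{bmatrix},\quad \phi(\xi)=-\psi(\xi-\alpha).$$
Here $A$ is Hurwitz, $G_C=-1/(c\tau s^2+c\beta s+1)$, and $G_K=(\tau s+\beta)G_C$. Thus (L) holds and Theorem 2 applies for all parameter values. By Lemma 3(i), Theorem 1 applies to every stable cycle of the nominal model.

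Let $e:=\delta(0)$. For $1+e>\beta$ the equilibrium $(\bar v,\bar w)$ is unique. Its characteristic equation is $1=\delta(s)g_e(s)$, where
$$g_e(s)=\frac{-1}{c\tau s^2+(\beta c-\tau\gamma)s+1-\beta\gamma},\qquad\gamma=1-\bar v^2.$$
We assume that a number $0<\rho\le1-\beta$ satisfies:

**(R)** For all $|e|<\rho$, $g_e$ has a pole in the ORHP and none on the imaginary axis, and $\rho\|g_e\|_{L_\infty}\le1$.

For $c=1$, $\tau=10$, $\alpha=0.7$, $\beta=0.8$ and $i=0.4$, the numerical computation in [1] gives (R) with $\rho\approx0.118$.

**Corollary 1.** *Assume (R).*

*(i) For $\delta$ in a residual subset of $\{\delta\in\mathcal A:\|\delta\|<\rho\}$, the equilibrium and all cycles of (13) are unstable.*

*(ii) Let $T>0$. For $\delta$ in an open dense subset of $\{\delta\in\mathbf{RH}_\infty:\|\delta\|<\rho\}$, the equilibrium and all periodic orbits of period at most $T$ are unstable.*

*Proof:* If $\|\delta\|<\rho$, then $|\delta g_e|<1$ on the imaginary axis. By Rouché's theorem, the equilibrium has a characteristic root in the ORHP, and it has none on the axis. Theorem 2 now gives (i).

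For (ii), pass to a multiple of the period, so that $2\pi/T\le\omega\le4\pi/T$. We first show that these cycles are bounded in $H^1$. Let $|\cdot|_2$ be the $L^2$ norm. The second equation of (13) gives $|w|_2\le(|v|_2+\alpha)/\beta$. Pairing the first equation with $v$ and with $v'$ gives
$$\tfrac13|v|_2^4\le|v|_2^2+|i|\,|v|_2+2|w|_2|v|_2,\qquad c\,\omega|v'|_2\le2|w|_2.$$
These bound $v$ in $H^1$, and the second equation then bounds $w$ in $H^1$.

Next, as $\delta_p\to\delta$ inside the ball, such cycles cannot converge to a constant. That constant would be the equilibrium, where the operator (3) at $s=0$ is invertible, whereas $\mathcal L_p(0)X_p'=0$.

Proposition 2 now shows that the set of $\delta\in\mathcal A$ in the ball with the property in (ii) is open. It is dense by (i). Since $\mathbf{RH}_\infty$ is dense in $\mathcal A$, the claim follows. $\square$

## VI. Conclusion

The RIR guarantees that the equilibrium stays unstable, but a bound on the $H_\infty$ norm cannot guarantee a stable periodic oscillation near a limit cycle with $\kappa>0$. In the small-gain limit, that property is governed by $\|\delta'\|_{H_\infty}$, with exact radius $1/\kappa$. For Lur'e systems satisfying (L), including the FHN neuron, a generic perturbation makes all periodic orbits linearly unstable.

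The statement for all periods concerns the closure of $\mathbf{RH}_\infty$. For rational perturbations of the FHN model we have proved it only up to an arbitrary prescribed period. Whether a single small rational perturbation can destabilize the orbits of all periods remains open.

## Appendix

### A. Proof of Theorem 1

We apply Proposition 1 with $\delta_o=0$ and $\eta=\delta$.

(i) The map $\omega\mapsto\Omega(\delta[0,\omega])$ is continuous and takes values within $O(\|\delta\|)$ of $\omega_o$. It has a fixed point by the intermediate value theorem.

(ii) The sequence $\delta[0,\omega]-\delta[0,\tilde\omega]$ vanishes at $k=0$ and has $\mathcal D$-norm at most $r|\omega-\tilde\omega|$. On sequences vanishing at $k=0$, $D\Omega(0)$ has norm at most $\kappa$. The map in (i) therefore has Lipschitz constant $(\kappa+o(1))r<1$ for small $\epsilon$, and its fixed point is unique.

Since $|\Delta_k(s)|\le r|s|$, (7) gives $s_1>0$ such that, for small $\epsilon$,
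$$|\chi(s)|\ge\tfrac12(1-\kappa r)|s|\qquad(s\in\mathrm{CRHP},\ |s|\le s_1).$$
Thus the cycle is nondegenerate, and $\mathcal L(s)$ is invertible for $0<|s|\le s_1$ in the CRHP.

Invertibility of $\mathcal L(s)$ is unchanged by $s\mapsto s+j\omega$, and it holds for large $\Re(s)$. It remains to consider a fixed compact part of the CRHP on which $|s|\ge s_1$ and $|\Im(s)|\le2\omega_o/3$. There the nominal operator is invertible, and $\mathcal L(s)$ differs from it by $O(\epsilon)$. Hence the cycle is stable.

(iii) Choose $m\ge1$ with $a_m\neq0$. By Lemmas 1 and 2, the perturbation (10), (11) makes all cycles in $\mathcal N$ unstable for small $\varepsilon$. It has order four.

To control the derivative, choose $N\ge m$ so that $\kappa_N:=\sum_{|k|\le N}|ka_k|>1/r$. Let $\ell^P_k$ denote the functions of Lemma 2. For $1\le k\le N$ with $a_k\ne0$, set
$$\ell_k(z):=(1-\mu)\,\frac{j\bar a_k}{|a_k|\kappa_N}\,\frac{R^2}{z+R}+\mu\,\ell^P_k(z),$$
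and set $\ell_k:=0$ for the other positive $k$. Fix $\mu\in(0,1)$ so small that
$$r_1:=(1-\mu)/\kappa_N+\mu\|(\ell^P_m)'\|<r.$$
Then $\|\ell_k'\|\le r_1$ for every $k$ and every $R>0$.

The weights $\sigma_k:=2k|a_k|/\kappa_N$, $1\le k\le N$, sum to one, and
$$h(\nu)=\nu\Big(1-(1-\mu)\sum_{k=1}^N\frac{\sigma_kR^2}{R^2+k^2\nu^2}\Big)+\mu\,\Im P(j\nu).$$
The factor multiplying $\nu$ is at least $\mu$, so all real roots satisfy $|\nu|\le\|P\|$. As $R\to\infty$, we have $R^2/(z+R)=R-z+O(1/R)$. Consequently,
$$h(\nu)\to\mu h^P(\nu),\qquad\chi_\nu(z)\to\mu m\,\chi^P_\nu(z/m),$$
locally uniformly in $(\nu,z)$. The real roots of $h$ can therefore accumulate only at $0$ and $\pm4$. By Lemma 2 and Hurwitz's theorem, the hypothesis of Lemma 1 holds for large $R$.

Fix such an $R$ and take $\delta=\eta_\varepsilon$ from (10). Then $\delta'(s)=\sum_k\ell_k'((s-jk\omega_o)/\varepsilon)$. For each $s$, at most one $k$ satisfies $|s-jk\omega_o|<\omega_o/2$, and the other terms tend to zero uniformly. Hence $\|\delta'\|\le r_1+o(1)<r$ for small $\varepsilon$. Lemma 1 completes the proof. $\square$

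### B. Proof of Theorem 2

Let $\mathcal M\subset H^1\times\mathbb R$ be closed and bounded, with frequencies bounded below by a positive number, and containing no constant $X$. Write $\mathcal G(\mathcal M)$ for the set of $\delta\in\mathcal A$ whose cycles in $\mathcal M$ are all unstable. By Proposition 2, $\mathcal G(\mathcal M)$ is open.

If all cycles for $\delta$ are nondegenerate, then $\mathcal M$ contains only finitely many of them up to shifts. Indeed, they form a compact set by Proposition 2, and they are isolated up to shifts by Proposition 1(i).

**Step 1: local density.** Let $(X_o,\omega_o)$ be a nondegenerate cycle for $\delta_o$. By Lemma 3(i), $a_m\ne0$ for some $m\ge1$. Choose $\mathcal N$ and $\epsilon_o$ as in Proposition 1, with $\mathcal N$ so small that any two of its frequencies satisfy $|\omega/\tilde\omega-1|<1/m$. We claim that $\mathcal G(\mathcal N)$ is dense in the ball $\|\delta-\delta_o\|<\epsilon_o$.

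By Lemma 3(ii), it suffices to approximate a $\delta_1\in\mathcal A^1$ in this ball whose cycles are all nondegenerate. Up to shifts, it has finitely many cycles $(X_p,\omega_p)$ in $\mathcal N$. By Proposition 1(i) and (iii), their frequencies are distinct and their $m$-th coefficients are nonzero. The choice of $\mathcal N$ then gives
$$m\omega_p\notin\omega_q\mathbb Z\qquad(p\ne q). \tag{14}$$

Let $\eta^p_\varepsilon$ be the perturbation (10), (11) built for the $p$-th cycle, and let $\eta_\varepsilon:=\sum_p\eta^p_\varepsilon$. By (14), only $\eta^q_\varepsilon$ contributes to the limits (9) at the $q$-th cycle. Apply Lemmas 1 and 2 with base point $\delta_1$. For small $\varepsilon$, all cycles for $\delta_1+\eta_\varepsilon$ in a fixed neighborhood of each $(X_q,\omega_q)$ are unstable.

By Proposition 2, for small $\varepsilon$ every cycle in $\mathcal N$ has a shift in one of these neighborhoods. Thus $\delta_1+\eta_\varepsilon\in\mathcal G(\mathcal N)$, and the claim follows.

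**Step 2: global density.** For $l=1,2,\dots$, let
$$\mathcal M_l:=\{(X,\omega):\ 1/l\le\omega\le l,\ \|X\|_{H^1}\le l,\ \|X'\|_{L^2}\ge1/l\}.$$
Take $\delta_o\in\mathcal A^1$ with all cycles nondegenerate. Step 1 provides balls $\mathcal N_1,\dots,\mathcal N_q$ around its finitely many cycles in $\mathcal M_l$.

By Proposition 2, there is an open ball $\mathcal B\subset\mathcal A$ around $\delta_o$ such that, for $\delta\in\mathcal B$, every cycle in $\mathcal M_l$ has a shift in some $\mathcal N_p$. After shrinking $\mathcal B$, each $\mathcal G(\mathcal N_p)\cap\mathcal B$ is open and dense in $\mathcal B$. Their intersection is then dense in $\mathcal B$, and it is contained in $\mathcal G(\mathcal M_l)$.

Such points $\delta_o$ are dense in $\mathcal A$, so $\mathcal G(\mathcal M_l)$ is dense. The set in the theorem equals $\bigcap_l\mathcal G(\mathcal M_l)$, and Baire's theorem completes the proof. $\square$

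### C. Proof of Lemma 3

Put $U:=\phi(KX)+\delta[0,\omega]CX$ and $R_k:=(jk\omega I-A)^{-1}$. Equation (2) reads $\hat X_k=R_kB\hat U_k$.

(i) If $\hat Y_k=0$, then $\hat U_k=0$ by (L). Hence $\hat X_k=0$ and $\hat W_k=0$.

Suppose instead that $\hat Q_k=0$. Testing $\langle Z,\mathcal L(0)V\rangle=0$ with functions $V$ containing only the $k$-th harmonic gives
$$\hat Z_k^*=\bar b_kKR_k,$$
where $b_k$ is the $k$-th Fourier coefficient of $\phi'(KX)Q$. Multiplying by $B$ gives $\bar b_kG_K(jk\omega)=0$. By (L), $b_k=0$, and so $\hat Z_k=0$.

Thus $a_k=0$ implies $\hat Z_k^*\hat W_k=0$. Since $\hat W_0=0$ and $\langle Z,W\rangle=1$, some $a_k$ with $k\neq0$ is nonzero. As $a_{-k}=\bar a_k$, this proves (i).

(ii) We use the following form of the Sard–Smale theorem [11], [12]. Let $\Psi(\xi,\delta)$ be a $C^1$ map between separable Banach spaces, defined on an open set. Suppose that at every zero, $D_\xi\Psi$ is Fredholm of index zero and the full derivative $D\Psi$ is onto. Then, for $\delta$ outside a meager set, $D_\xi\Psi$ is invertible at every zero of $\Psi(\cdot,\delta)$.

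Regard $U\in L^2$ as the unknown, with $X$ defined by $\hat X_k=R_kB\hat U_k$, and let
$$\Phi(U,\omega,\delta):=U-\phi(KX)-\delta[0,\omega]CX.$$
This map is $C^1$ for $\delta\in\mathcal A^1$, and $D_U\Phi=I-\Gamma$ with $\Gamma$ compact. Cycles are its zeros with $U$ nonconstant. A cycle is nondegenerate exactly when the kernel of $D_{(U,\omega)}\Phi$ is one-dimensional.

For fixed $\omega$, the function
$$q_k(s):=\left(\frac{\omega}{2\pi}\cdot\frac{1-e^{-2\pi s/\omega}}{s-jk\omega}\right)^2$$
equals $1$ at $jk\omega$ and has a double zero at every other point of $j\omega\mathbb Z$. For finitely supported $d\in\mathcal D$, the sum $\sum_kd_kq_k$ lies in $\mathcal A^1$.

Let $m\geq1$, and let $E=-E$ be a finite set of integers not containing $m$. Let $\Pi$ be the orthogonal projection onto the harmonics in $E$. Define $\Phi_{m,E}$ as the restriction of $(I-\Pi)\Phi$ to
$$\Pi U=0,\qquad\Im\hat U_m=0,$$
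with values in $(I-\Pi)L^2$. Its derivative in $(U,\omega)$ is Fredholm of index zero. There are countably many pairs $(m,E)$.

**Step 1: every cycle, after a shift, is a zero of some $\Phi_{m,E}$ at which $D\Phi_{m,E}$ is onto.** Shift the cycle so that $\hat U_m>0$ for some $m\ge1$. Since $\Gamma$ is compact, there is $N\ge m$ such that $\Gamma$ followed by the projection onto the harmonics $|k|>N$ has norm less than one. Take $E:=\{k:|k|\le N,\ \hat U_k=0\}$.

The range of $D\Phi_{m,E}$ is closed, because it contains a closed subspace of finite codimension. Let $\zeta\in(I-\Pi)L^2$ be orthogonal to it. Varying $\delta$ by $\sum d_kq_k$ changes the $k$-th coefficient of $\Phi$ by $-d_kG_C(jk\omega)\hat U_k$. By (L), $\hat\zeta_k=0$ for all $|k|\le N$.

Hence $\zeta$ is itself an admissible variation of $U$, which gives $\langle\zeta,\zeta\rangle=\langle\zeta,\Gamma\zeta\rangle$. The choice of $N$ forces $\zeta=0$.

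**Step 2: the restricted problems are generically regular.** Call a zero of $\Phi_{m,E}$ *regular* if the derivative in $(U,\omega)$ is invertible there. Apply the Sard–Smale theorem to each $\Phi_{m,E}$ on the open set where its full derivative is onto. By Step 1, for $\delta$ outside a meager subset of $\mathcal A^1$, every cycle is, after a shift, a regular zero of some $\Phi_{m,E}$.

**Step 3: the missing harmonics.** By the implicit function theorem and separability, the regular zeros of $\Phi_{m,E}$ are covered by countably many graphs $(U,\omega)=\sigma(\delta)$. Each $\sigma$ is a continuous, locally unique branch of regular zeros over an open subset of $\mathcal A^1$.

Let $J(\delta)$ be the derivative in $(U,\omega)$ of the full map $\Phi$ at $(\sigma(\delta),\delta)$, restricted only by $\Im\hat U_m=0$. The set of $\delta$ where $J(\delta)$ is invertible is open. To see that it is dense in the domain of $\sigma$, fix $\delta$, write $\sigma(\delta)=(U,\omega)$, and put
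$$\tilde\delta:=-\sum_{k\in E}q_k/G_C(jk\omega).$$
Since $\Pi U=0$, adding $t\tilde\delta$ does not change the value of $\Phi$ at $(U,\omega)$. Hence $\sigma(\delta+t\tilde\delta)=\sigma(\delta)$ for small real $t$. The derivative in $\omega$ is also unchanged, because the $q_k$ have double zeros. Therefore
$$J(\delta+t\tilde\delta)=J(\delta)+t\Pi.$$
The block of this operator complementary to $\Pi$ is independent of $t$, and it is invertible by regularity. Its Schur complement has the form $S+tI$ on the finite-dimensional space $\Pi L^2$. This is invertible for all but finitely many $t$, which proves density.

Remove from $\mathcal A^1$ the meager set of Step 2 and the countably many nowhere dense exceptional sets of Step 3. For every remaining $\delta$ and every cycle, $D_{(U,\omega)}\Phi$ is injective on a subspace of codimension one. Its kernel is then spanned by $(U',0)$, so the cycle is nondegenerate. The remaining set is dense by Baire's theorem. $\square$
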